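# Weighted Samples Nearly Match Learned Models in Guaranteed Q-Error on Self-Join-Free Workloads

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned cardinality estimators are judged by percentiles of their q-error (multiplicative error) on a query workload, and are proposed as replacements for sampling, especially on joins. We ask whether any model can guarantee such accuracy in much less space than a sample. We consider counting queries without self-joins, with arbitrary selection and join predicates and an arbitrary query distribution, on tables that may contain duplicates. Fix the number of tables, a q-error bound $Q$ and $\eta>0$. Suppose a $\sigma$-bit model has q-error at most $Q$ on a $1-\delta$ fraction of the workload for every database with at most $n^C$ records per table, where $C$ is a suitable constant. We prove that every database with at most $n$ records per table then has a weighted sample of $(\sigma+1)\,\mathrm{poly}(\log n,1/\epsilon)$ base-table records with q-error at most $1+\epsilon$ on a $1-\delta-\eta$ fraction of the workload. We also give a linear program whose value bounds the required model size from below and the required sample size from above. For fixed q-error and number of tables, these bounds hold up to polylogarithmic factors in space, data size and failure rate. Finally, we show that the first result is false for self-joins and for sums whose summands depend on the query.

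## 1 Introduction

Learned cardinality estimators have been reported to be far more accurate than samples of comparable size, particularly on selective predicates and joins (Kipf et al., 2019; Hilprecht et al., 2020; Yang et al., 2020). These comparisons use the *q-error*, the factor by which an estimate differs from the true answer, which controls the quality of query plans (Moerkotte et al., 2009). They report its median and its high percentiles over a workload. It is natural to ask whether the advantage persists once accuracy must be guaranteed across databases.

Zeighami and Shahabi (2024) formalized such guarantees through the *required model size*: the number of bits any model needs to reach a given accuracy on all datasets. They bounded it for additive error on one table, and suggested that the gap between models and samples grows with dimension. They also observed that no nontrivial lower bound for cardinality estimation holds for all query distributions at once, and raised the question of bounds for joins in terms of the base tables. A theory that covers real workloads must therefore depend on the workload and account for joins.

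This paper gives such a theory for percentile q-error on self-join-free counting queries. We compare arbitrary models with *weighted samples*. A weighted sample keeps a few records of each table, gives each a multiplicity, and answers a query by running it on this small database.

### 1.1 Our Results

Table 1 summarizes the results. Its first three rows turn a guarantee for any model into a guarantee for a weighted sample, under the same, arbitrary, query distribution.

| Queries | Data size assumed for the model | Failure rate assumed for the model | Sample records, divided by $\sigma+1$ |
|---|---|---|---|
| Self-join-free, fixed $m$ (Theorem 1) | $n^{C}$ | $\delta-\eta$ | $O((\epsilon^{-1}\log^m n)^{6m+3})$ |
| Self-join-free, any $m$ (Corollary 1) | $Cn\log^2 n$ | $\epsilon\delta/(Cm^2\log n)$ | $O(m^3\epsilon^{-2}\log n\log\frac{2m}{\delta})$ |
| One table (Corollary 1) | $Cn^{1+\gamma}$ | $\epsilon\delta/C$ | $O(\epsilon^{-2}\log\frac2\delta)$ |
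| Self-joins, or query-dependent sums (Theorem 3) | any polynomial | $O(1/\log n)$ | can be $n^{\Omega(1)}$ |

*Table 1: The model has $\sigma$ bits and constant q-error. The sample has q-error $1+\epsilon$ and failure rate $\delta$ on $m$ tables of size $n$. The parameters $\eta,\gamma>0$ are fixed. In the last row, $\epsilon=1$ and $\delta=1/3$.*

First, Theorem 1 keeps the percentile essentially unchanged. For example, fix a self-join-free workload. If models of polylogarithmic size guarantee q-error 100 on 95% of it at every data size, then samples of polylogarithmically many records guarantee q-error 1.01 on 94.9% of it.

Second, Theorem 2 identifies the quantity that governs both sizes. We call it the *trimmed sensitivity*. It is the value of a linear program over the records of a base table. It yields the second and third rows of Table 1, which lose a factor in the failure rate but nearly preserve the data size.

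Finally, Theorem 3 shows that the restriction on queries in Theorem 1 is needed. With a single self-join, a model that stores two integers can succeed where every small sample fails.

### 1.2 Discussion

The results have two readings. For model design, they limit what a new architecture can guarantee on self-join-free workloads: subject to the losses in Table 1, it cannot be much smaller than a sample chosen for the workload. For provisioning, they give a certificate. Solving the linear program on one database proves a lower bound on the size of every model that has a guarantee across databases.

These statements concern space and guarantees. A model can still be better on a particular database, or faster to evaluate. The constants in Theorem 1 are large, and we report no experiments. Appendix A discusses the assumptions further.

## 2 Preliminaries

**Setup.** A database $D$ consists of tables $T_1,\dots,T_m$. Each table is a finite list of records. Different records may have the same value, and no integrity constraints are imposed. The *size* of $D$ is the length of its longest table. The base of $\log$ is 2.

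A *self-join-free counting query* $q$ specifies a nonempty set $J_q\subseteq[m]$ and an arbitrary predicate on the values of one record from each table $T_j$, $j\in J_q$. Its result $\Phi_q$ is the set of tuples $t=(t_j)_{j\in J_q}$ of records that satisfy the predicate, and its cardinality is $c_D(q)=|\Phi_q|$. We also view a tuple as a set of records. Range predicates, string predicates, theta-joins and cyclic joins are all included. A *workload* $\mu$ is a probability distribution over such queries, fixed independently of $D$. Functions of the query are assumed measurable.

For nonnegative weights $w_x$ on the records, write
$$w(t)=\prod_{x\in t}w_x,\qquad c_w(q)=\sum_{t\in\Phi_q}w(t).$$
If the weights are integers, $c_w$ is the cardinality function of the database $D^w$ that repeats each record $x$ exactly $w_x$ times. We call $D^w$ a *reweighting* of $D$.

**Learned Models and Samples.** Following Zeighami and Shahabi (2024), a $\sigma$-bit model is a training function $\rho$, which maps a database to $\theta\in\{0,1\}^\sigma$, together with an inference function $\hat f(q;\theta)$. Both may depend on $\mu$ and use unlimited computation. A *weighted sample with $k$ records* is a nonnegative integer weight vector $w$ with at most $k$ nonzero entries. Its estimate is $c_w(q)$.

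**The Model Size Problem.** An estimate $\hat c$ of $c$ has q-error at most $Q$ if $c/Q\le\hat c\le Qc$. A model or sample is *$(Q,\delta)$-accurate on $D$* if its estimate of $c_D(q)$ has q-error at most $Q$ with probability at least $1-\delta$ over $q\sim\mu$.

**Definition 1 (Required Model Size).** $\Sigma_\mu(n,Q,\delta)$ is the least $\sigma$ such that some $\sigma$-bit model is $(Q,\delta)$-accurate on every database of size at most $n$. It is infinite if no such model exists.

## 3 Bounds on Model Size for Percentile Q-Error

We first consider a fixed percentile, then arbitrary percentiles, and then queries outside the class defined above. Proofs are in Appendix B.

### 3.1 Bounds Considering a Fixed Percentile

**Theorem 1.** *For all $m\ge1$, $Q\ge1$ and $0<\eta<1$ there is a constant $C=C(m,Q,\eta)$ with the following property. Let $\mu$ be any workload of self-join-free counting queries on $m$ tables. Let $n\ge2$, $0<\epsilon\le1$ and $0\le\delta<1-\eta$, and let $D$ have size at most $n$.*

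*Suppose that some $\sigma$-bit model is $(Q,\delta)$-accurate on every reweighting of $D$ of size at most $n^C$. Then $D$ has a $(1+\epsilon,\delta+\eta)$-accurate weighted sample with weights at most $n$ and at most*
$$C(\sigma+1)\big(\epsilon^{-1}\log^m n\big)^{6m+3}$$
*records.*

In particular, one may take $\sigma=\Sigma_\mu(n^C,Q,\delta)$ for every $D$. The overhead does not depend on the number of attributes, the domain size or the complexity of the predicates.

If records take at most $u$ values, a sample of $k$ records with weights at most $n$ is itself a model of $O(k\log(mun))$ bits. Thus, for fixed $m$, $Q$ and $\eta$,
$$\Sigma_\mu(n,1+\epsilon,\delta+\eta)\le\big(\Sigma_\mu(n^C,Q,\delta)+1\big)\cdot\mathrm{poly}(\log n,1/\epsilon)\cdot\log(un).$$
In this sense a coarse q-error guarantee is almost as expensive as a fine one.

### 3.2 Bounds Considering Arbitrary Percentiles

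For a record $x$, let the *share* $a_x(q)$ be the fraction of the tuples in $\Phi_q$ that contain $x$. It is zero if $\Phi_q$ is empty.

**Definition 2 (Trimmed Sensitivity).** For a table $T_j$ of $D$, let
$$\kappa_j(D,\delta)=\min\Big\{\sum_{x\in T_j}s_x\;:\;s\ge0,\quad \mathbb E_{q\sim\mu}\sum_{x\in T_j}\big(a_x(q)-s_x\big)_+\le\delta\Big\}.$$
Let $\kappa_\mu(n,\delta)$ be the supremum over all $j$ and all $D$ of size at most $n$.

For a finite workload, this is a linear program. As an example, under any workload of prefix queries on one attribute, the $i$-th smallest record has share at most $1/i$, so the value is at most $1+\ln n$. Under uniform lookups of $n$ distinct keys, the value is $(1-\delta)n$.

**Theorem 2.** *Let $\mu$ be any workload of self-join-free counting queries on $m$ tables. Let $n\ge2$, $Q\ge1$ and $0<\delta<1$.*

*(i) For a constant $C=C(Q)$,*
$$\Sigma_\mu\Big(Cn\log^2n,\;Q,\;\frac{\delta}{C\log n}\Big)\ge\frac{\kappa_\mu(n,\delta)}{C\log n}-1.$$

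*(ii) If $m=1$ and $0<\gamma\le1$, then for a constant $C=C(Q,\gamma)$,*
$$\Sigma_\mu\big(Cn^{1+\gamma},\;Q,\;\delta/C\big)\ge\kappa_\mu(n,\delta)/C-1.$$

*(iii) For $0<\epsilon\le1$, every database of size at most $n$ has a $(1+\epsilon,\delta)$-accurate weighted sample with weights at most $n$ and*
$$O\Big(\frac{m^3}{\epsilon^2}\log\frac{2m}{\delta}\Big)\cdot\Big(\kappa_\mu\Big(4n,\frac{\epsilon\delta}{256m^2}\Big)+1\Big)$$
*records. The implied constant is absolute.*

The lower bounds need no lower limit on $\delta$, and they adapt to the workload. Substituting them into part (iii) gives the following.

**Corollary 1.** *In the setting of Theorem 2, for a constant $C=C(Q)$, the sample in part (iii) has at most*
$$Cm^3\epsilon^{-2}\log n\,\log(2m/\delta)\cdot\Big(\Sigma_\mu\Big(Cn\log^2n,\,Q,\,\frac{\epsilon\delta}{Cm^2\log n}\Big)+1\Big)$$
*records. If $m=1$, it has at most $C\epsilon^{-2}\log(2/\delta)\,\big(\Sigma_\mu(Cn^{1+\gamma},Q,\epsilon\delta/C)+1\big)$ records, where $C=C(Q,\gamma)$.*

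### 3.3 Self-Joins and Query-Dependent Sums

A self-join counts pairs of records from the same table. A *query-dependent sum* adds, over all records, a positive number that the query assigns to the record's value, as in `SUM(CASE WHEN ... THEN a ELSE b END)`. Accuracy is defined as before, and a sample still answers by running the query on $D^w$.

**Theorem 3.** *For all sufficiently large $n$ there are workloads on one table with domain $[n]$, consisting of (i) self-join counts and (ii) query-dependent sums, such that each has the following properties.*

- *For every $N\ge n$, a model of $O(\log n\log N)$ bits is $(2,O(1/\log n))$-accurate on all databases of size at most $N$.*
- *On the table containing each value once, no weighted sample with at most $n^{1/4}$ records is $(2,1/3)$-accurate.*

The queries in part (ii) are nonnegative linear functions of the multiplicities. Hence Theorem 1 does not follow from linearity and nonnegativity alone, even for one table.

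## 4 Related Work

The model size problem and the packing view of its lower bounds are due, in this form, to Zeighami and Shahabi (2024). Wei and Yi (2018) determined the space needed for planar range counting with worst-case additive error. Tao and Wang (2019) study relative approximations, which give multiplicative error for ranges above a selectivity threshold. Li et al. (2021) bound the q-error of uniform samples of one table. These works do not compare samples with all models on a given workload.

The closest result we know is by Brakensiek and Guruswami (2025). They show that every set system has a sparsifier whose size is its non-redundancy times $\mathrm{poly}(\log n,1/\epsilon)$. Non-redundancy also lower-bounds the size of any model that is accurate on all subsets of the data. Their theorem therefore settles the comparison for one table when every query must be answered accurately. It does not apply to percentiles, where the model may discard a different set of queries on each database. Controlling these changing sets, across several tables at once, is the main work in Theorem 1.

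The difficulty of sampling joins was shown by Chaudhuri et al. (1999), and Alon et al. (1999) proved lower bounds for summaries built separately from each table. Our samples are built with access to the whole database, as learned join models are. Earlier remedies include join synopses (Acharya et al., 1999), correlated sampling (Vengerov et al., 2015) and two-level sampling (Chen and Yi, 2017). Chaudhuri et al. (2007) optimize samples for a workload. We know of no earlier proof that samples of base tables compete with arbitrary models on every self-join-free workload.

We use several known ideas. Trimmed sensitivity relaxes the total sensitivity of Langberg and Schulman (2010), and Lemma 1 is a form of their sampling argument. Estimating counts through random ranks goes back to Cohen (1997); see also precision sampling (Andoni et al., 2011). Lemma 3 uses the Poisson representation of heavy-tailed sums (LePage et al., 1981). Lemma 4 is a variant of the sequential perturbation bound of Hazan and Jaakkola (2012). The loop in Lemma 5 is in the spirit of iterative reweighting (Clarkson, 1995).

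## 5 Conclusion

For self-join-free counting queries on a fixed number of tables, any model with a constant q-error guarantee on polynomially larger databases can be replaced by a weighted sample. The number of records exceeds the number of model bits by a polylogarithmic factor, and the percentile drops by an arbitrarily small constant. Trimmed sensitivity measures the space that a workload requires, up to the losses in Theorem 2. We do not know whether the percentile and the data size can both be nearly preserved, or whether the overhead in Theorem 1 can be made polynomial in $m$.

## References

- S. Acharya, P. Gibbons, V. Poosala, S. Ramaswamy. Join synopses for approximate query answering. SIGMOD, 1999.
- N. Alon, P. Gibbons, Y. Matias, M. Szegedy. Tracking join and self-join sizes in limited storage. PODS, 1999.
- A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS, 2011.
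- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- J. Brakensiek, V. Guruswami. Redundancy is all you need. STOC, 2025.
- S. Chaudhuri, G. Das, V. Narasayya. Optimized stratified sampling for approximate query processing. ACM TODS, 2007.
- S. Chaudhuri, R. Motwani, V. Narasayya. On random sampling over joins. SIGMOD, 1999.
- Y. Chen, K. Yi. Two-level sampling for join size estimation. SIGMOD, 2017.
- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. JACM, 1995.
- E. Cohen. Size-estimation framework with applications to transitive closure and reachability. JCSS, 1997.
- T. Hazan, T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. ICML, 2012.
- B. Hilprecht et al. DeepDB: Learn from data, not from queries! PVLDB, 2020.
- A. Kipf et al. Learned cardinalities: Estimating correlated joins with deep learning. CIDR, 2019.
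- M. Langberg, L. Schulman. Universal ε-approximators for integrals. SODA, 2010.
- R. LePage, M. Woodroofe, J. Zinn. Convergence to a stable distribution via order statistics. Annals of Probability, 1981.
- B. Li, Y. Lu, C. Wang, S. Kandula. Q-error bounds of random uniform sampling for cardinality estimation. arXiv:2108.02715, 2021.
- G. Moerkotte, T. Neumann, G. Steidl. Preventing bad plans by bounding the impact of cardinality estimation errors. PVLDB, 2009.
- Y. Tao, Y. Wang. Distribution-sensitive bounds on relative approximations of geometric ranges. arXiv:1903.06617, 2019.
- D. Vengerov, A. Menck, M. Zait, S. Chakkappen. Join size estimation subject to filter conditions. PVLDB, 2015.
- Z. Wei, K. Yi. Tight space bounds for two-dimensional approximate range counting. ACM TALG, 2018.
- Z. Yang et al. NeuroCard: One cardinality estimator for all tables. PVLDB, 2020.
- S. Zeighami, C. Shahabi. Towards establishing guaranteed error for learned database operations. ICLR, 2024. arXiv:2411.06243.

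## A Discussion

**Empty Results and Duplicates.** Our lower bounds use only queries with nonempty results, and samples are exact on empty results. The theorems therefore also hold under the convention that replaces counts and estimates below 1 by 1. Duplicates can be distinguished by a row identifier that queries ignore. They can, however, violate key constraints on join attributes, so a model whose guarantee relies on such constraints need not satisfy the hypothesis of Theorem 1.

**Real-Valued Range Queries.** For one table in $[0,1]^d$ and any workload of axis-aligned ranges, samples can be stored with finitely many bits. For one attribute with query interval $[a,b]$, put $h(v)=\mu(a\le v)+\mu(b<v)\in[0,2]$. The interval contains exactly one of $v,v'$ with probability at most $|h(v)-h(v')|$. In a sample of $k$ records, replace each coordinate by a fixed representative with the same value of $\lfloor dk\,h(v)/\eta\rfloor$. This changes the answer on queries of measure at most $\eta$, and each record value then takes $O(d\log(2dk/\eta))$ bits.

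**Unknown Workloads.** There are at most $(mn^2+1)^k$ samples with at most $k$ records and weights at most $n$. By Hoeffding's inequality, $O(k\eta^{-2}\log(mn))$ training queries estimate all their failure rates to within $\eta/2$, with probability at least $0.99$. The empirically best sample then loses at most a further $\eta$. We make no claim about the running time of this search.

## B Proofs

### B.1 Intuition

Suppose that, after reweighting, one tuple accounts for almost the entire result of a query. Even a coarse estimate then reveals the approximate weight of that tuple. A small model cannot remember many independent weights. So, outside its failure set, the dominant tuples must use few records.

We give tuples random scores and use this observation repeatedly to collect the high-scoring tuples of most queries. Each round boosts the records not yet collected, forcing a new tuple to dominate. The model may fail on different queries in each round, but it cannot prevent progress while noticeably more than a $\delta$ fraction remains unfinished. This is why failure rates do not add up. The probabilities with which records are collected then serve as sampling rates.

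### B.2 Background

We use two standard inequalities (Boucheron et al., 2013).

- *McDiarmid.* If $Z$ is a function of independent variables, and changing the $i$-th changes $Z$ by at most $p_i$, then $\Pr(Z-\mathbb EZ\ge a)\le\exp(-2a^2/\sum p_i^2)$. The same holds for the lower tail.
- *Bernstein.* If $Z$ is a sum of independent variables in $[0,b]$ and has variance at most $v$, then $\Pr(|Z-\mathbb EZ|\ge a)\le2\exp(-a^2/(2v+2ab/3))$.

Throughout, put $\Lambda=\lfloor2Q^2\rfloor+1$. For $z>0$ and an integer $e$, put
$$I_e(z)=[\Lambda^ez/Q,\;2Q\Lambda^ez].$$
For fixed $z$, these intervals are disjoint. If $\Lambda^ez\le c\le2\Lambda^ez$, every estimate of $c$ with q-error at most $Q$ lies in $I_e(z)$.

Both sample constructions use the following step. Lemmas 1, 3 and 4 are proved in Appendix C.

**Lemma 1.** *Let $s_x>0$ for the records $x$ of one table, let $R\ge1$, and put $\omega_x=\max\{1,\lfloor1/(Rs_x)\rfloor\}$. Independently, let $W_x=\omega_x$ with probability $1/\omega_x$, and $W_x=0$ otherwise. The expected number of nonzero $W_x$ is at most $2R\sum s_x$. For every probability vector $a$, every $\lambda\ge1$ and every $0<\tau\le1$,*
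$$\Pr\Big(\Big|\sum_xa_xW_x-1\Big|>\tau\Big)\le\frac4\tau\sum_{x:\,a_x>\lambda s_x}a_x+2\exp\Big(-\frac{\tau^2R}{10\lambda}\Big).$$

We always take $\tau=\epsilon/(4m)$. A product of at most $m$ factors in $[1-\tau,1+\tau]$ then lies in $[1/(1+\epsilon),1+\epsilon]$. In particular, it is at least $1/2$.

### B.3 Proof of Theorem 1

We may assume $\epsilon\ge1/n$, since otherwise $D$ itself is a small enough sample. Set
$$\zeta=\frac{\eta}{18m},\qquad B=\lceil1/\zeta\rceil,\qquad\Delta=\Lambda^{mB},\qquad\beta=1+\frac{m(2^m\Delta+1)}{\zeta},$$
$$M=\frac{2mn}{\zeta},\qquad H=(2\ln M)^m,\qquad r=\frac{2H}{\zeta^2\tau}.$$
The first four quantities are constants, and $M$ and $r$ are polynomially bounded in $n$. Choose $C$ large enough that
$$2n\Lambda^B(M^4r^6)^\beta\le n^C.\tag{1}$$

Under positive weights $w$, say that $t\in\Phi_q$ *dominates* $q$ if $w(t)\ge\Delta\sum_{t'\in\Phi_q\setminus\{t\}}w(t')$. A query has at most one dominant tuple.

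**Lemma 2.** *Let $w$ be positive integer weights, each at most $2(M^4r^6)^\beta$. Under the hypothesis of Theorem 1, there is a set $A$ of at most $m^2(\sigma+1)/\zeta^2$ records such that the queries dominated by a tuple not contained in $A$ have measure at most $\delta+2\zeta$.*

*Proof.* Let $p_x$ be the measure of the queries whose dominant tuple contains $x$, so that $\sum_xp_x\le m$. Put
$$A=\Big\{x:\;p_x>\frac{\zeta^2}{m(\sigma+1)}\Big\}.$$
This set has the required size, and $\sum_{x\notin A}p_x^2\le\zeta^2/(\sigma+1)$. Let $\mathcal Q$ be the set of queries $q$ that have a dominant tuple $t_q\not\subseteq A$.

Put $\xi_x=0$ on $A$, and draw the other $\xi_x$ independently and uniformly from $\{0,\dots,B-1\}$. Let $w'_x=w_x\Lambda^{\xi_x}$. By (1), the model is accurate on $D^{w'}$.

For $q\in\mathcal Q$, put $e(q)=\sum_{x\in t_q}\xi_x$. The tuples other than $t_q$ have total $w'$-weight at most $\Lambda^{mB}w(t_q)/\Delta=w(t_q)$. Hence every accurate estimate of $c_{w'}(q)$ lies in $I_{e(q)}(w(t_q))$.

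For a fixed parameter string $\theta$, define
$$Z_\theta=\mu\big\{q\in\mathcal Q:\ \hat f(q;\theta)\in I_{e(q)}(w(t_q))\big\}.$$
Each $e(q)$ includes an independent uniform summand, so it takes any given value with probability at most $1/B$. Thus $\mathbb EZ_\theta\le\zeta$. Changing $\xi_x$ changes $Z_\theta$ by at most $p_x$. McDiarmid's inequality gives $\Pr(Z_\theta>2\zeta)\le e^{-2(\sigma+1)}$.

Some $\xi$ therefore has $Z_\theta\le2\zeta$ for all $2^\sigma$ strings. On that reweighting, the model fails on measure at least $\mu(\mathcal Q)-2\zeta$, which must be at most $\delta$. ∎

The next lemma creates dominant tuples. The one after it shows that a large result contains a tuple of high score.

**Lemma 3.** *Let $v_x=g_xG_x^{-\beta}$, where the $g_x>0$ are fixed and the $G_x$ are independent exponential variables of mean 1. For every query with nonempty result,*
$$\mathbb E\Big[1-\frac{\max_{t\in\Phi_q}v(t)}{c_v(q)}\Big]\le\frac m{\beta-1}.$$

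**Lemma 4.** *Let $\Phi$ be a nonempty set of tuples over a fixed set of distinct tables. Let $w_x>0$, and let the $V_x$ be independent and uniform on $(0,1)$. Then*
$$\mathbb E\min_{t\in\Phi}\prod_{x\in t}\frac{V_x}{w_x}\le\frac1{\sum_{t\in\Phi}w(t)}.$$

**Collecting the high-scoring tuples.** Give every record an independent uniform variable $U_x\in(0,1)$. The *score* of a tuple is $Y(t)=\prod_{x\in t}U_x^{-1}$. A *target* of $q$ is a tuple $t\in\Phi_q$ with $Y(t)\ge c_D(q)/r$.

**Lemma 5.** *Under the hypothesis of Theorem 1, there is a set $S=S(U)$ of at most $k=m^2(\sigma+1)r^{6m+1}/\zeta^3$ records such that*
$$\Pr_{q,U}\big(\text{some target of }q\text{ is not contained in }S\big)\le\delta+10\zeta.$$

*Proof.* Write $c=c_D(q)$. Call $q$ *regular* if $\sum_{t\in\Phi_q}Y(t)\le rc$.

With probability at least $1-\zeta$, all $U_x$ are at least $1/M$. The records of a tuple are distinct, and $\mathbb E[U_x^{-1};U_x\ge1/M]=\ln M$. By Markov's inequality, the probability that all $U_x\ge1/M$ but $q$ is not regular is at most $H/r\le\zeta$.

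Now fix $U$ with all $U_x\ge1/M$. Given a set $S$, call $q$ *open* if it is regular and has a target not contained in $S$. It suffices to find $S$ with $|S|\le k$ for which the open queries have measure at most $\delta+8\zeta$. Taking the first such set in a fixed order, and the empty set for all other $U$, makes $S(U)$ measurable.

Call $t\in\Phi_q$ *heavy* if $Y(t)\ge c/r^{6m}$. A regular query has at most $r^{6m+1}$ heavy tuples. Define
$$\Psi(S)=\mathbb E_q\big[\mathbf 1\{q\text{ regular}\}\cdot\#\{\text{heavy }t\in\Phi_q:\ t\not\subseteq S\}\big]\in[0,r^{6m+1}].$$
We show that if the open queries have measure greater than $\delta+8\zeta$, then adding at most $m^2(\sigma+1)/\zeta^2$ records lowers $\Psi$ by at least $2\zeta$. Starting from $S=\emptyset$, this proves the lemma.

Let $b_x=1/U_x$ for $x\in S$, and $b_x=r^3/U_x$ otherwise. Draw independent exponentials $G_x$ of mean 1, and put
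$$v_x=(Mb_x^2/G_x)^\beta,\qquad w_x=\lceil v_x\rceil.$$
Within one query, the order of the weights $v(t)$ is the order of $h(t)=b(t)^2/G(t)$.

Fix an open query and a target $t_0\not\subseteq S$. Let $\mathcal B$ consist of its tuples that are contained in $S$ or are not heavy. Those contained in $S$ have $b(t)=Y(t)$. Those that are not heavy have $b(t)^2\le r^{6m}Y(t)^2\le cY(t)$. By regularity,
$$\sum_{t\in\mathcal B}b(t)^2\le(rc)^2+rc^2\le2r^2c^2.$$

With probability at least $1-4\zeta$, all of the following hold.

1. All $G_x$ lie in $[1/M,M]$. This fails with probability at most $2mn/M=\zeta$.
2. One tuple has $v$-weight at least $2^m\Delta$ times that of all the others together. By Lemma 3 and Markov's inequality, this fails with probability at most $\zeta$.
3. $G(t_0)\le1/\zeta$. This fails with probability at most $\zeta$, since $\mathbb EG(t_0)=1$.
4. $\sum_{t\in\mathcal B}h(t)\le2Hr^2c^2/\zeta$. Since $\mathbb E[G_x^{-1};1/M\le G_x\le M]\le2\ln M$, the probability that item 1 holds and this fails is at most $\zeta$.

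By item 1, $1\le v_x\le(M^4r^6)^\beta$, so $v_x\le w_x\le2v_x$. The tuple in item 2 therefore dominates $q$ under $w$, and it maximizes $h$. Since $t_0$ is a target with a record outside $S$, we have $b(t_0)\ge r^2c$. Item 3 gives
$$h(t_0)\ge\zeta r^4c^2>2Hr^2c^2/\zeta.$$
By item 4, the dominant tuple is not in $\mathcal B$. So it is heavy and not contained in $S$.

Average over the open queries. For some $G$ satisfying item 1, regular queries of measure greater than $\delta+4\zeta$ have a dominant tuple that is heavy and not contained in $S$. Apply Lemma 2 to the corresponding $w$. For at least $2\zeta$ of this measure, the dominant tuple is contained in $A$. Hence $\Psi(S\cup A)\le\Psi(S)-2\zeta$. ∎

**Constructing the sample.** We sample the tables in order, using the same variables $U_x$. Put $R=10\zeta^{-1}\tau^{-2}\ln(2/\zeta)$. All weights start at 1. Let $\mathcal H_j$ specify which records were kept in steps $1,\dots,j$.

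In step $j$, for each $x\in T_j$, put
$$s_x=\Pr\big(x\in S(U)\mid\mathcal H_{j-1}\big)+1/n.$$
Define $\omega_x$ as in Lemma 1, so that $\omega_x\le n$. Give $x$ weight $\omega_x$ if $U_x\le1/\omega_x$, and weight 0 otherwise. Since $\sum_{x\in T_j}s_x\le k+1$, the expected total number of records kept is at most $2mR(k+1)$.

Let $w^j$ be the weights after step $j$. Each outcome of $\mathcal H_{j-1}$ fixes all earlier thresholds, so it is a product of conditions on individual $U_x$. This has two consequences, conditional on $\mathcal H_{j-1}$. Step $j$ is the experiment of Lemma 1. Also, the variables
$$V_x=w^{j-1}_xU_x,\qquad\text{for }w_x^{j-1}>0,\tag{2}$$
are independent and uniform on $(0,1)$.

Queries with empty results are answered exactly. Fix $q$ with $c=c_D(q)>0$, and write $c_j=c_{w^j}(q)$. Say that step $j$ *fails* if $|c_j-c_{j-1}|>\tau c_{j-1}$, which requires $j\in J_q$. If no step fails, the final q-error is at most $1+\epsilon$.

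Suppose that $j\in J_q$ and no earlier step has failed, so that $c_{j-1}\ge c/2$. For $x\in T_j$, let $a_x$ be the fraction of $c_{j-1}$ contributed by tuples containing $x$. Call $x$ *uncovered* if $a_x>s_x/\zeta$. Call such a step *deficient* if the uncovered records have total share greater than $\zeta\tau$. Whether step $j$ is deficient is determined by $\mathcal H_{j-1}$.

If the step is not deficient, Lemma 1 with $\lambda=1/\zeta$ bounds its conditional failure probability by $5\zeta$. Considering the first failure gives
$$\Pr(\text{some step fails})\le5m\zeta+\Pr(\text{some step is deficient}).\tag{3}$$

Let $\mathcal E_q$ be the event that some target of $q$ is not contained in $S(U)$. Condition on a history that makes step $j$ deficient. The tuples through uncovered records have total current weight at least $\zeta\tau c/2$. Apply Lemma 4, with the variables (2), to those of positive weight. By Markov's inequality, with probability at least $1-\zeta$ one of them has score at least
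$$\zeta^2\tau c/2\ge c/r,$$
and is therefore a target. On the other hand, the probability that any uncovered record belongs to $S(U)$ is at most
$$\sum_{x\text{ uncovered}}s_x\le\zeta\sum_xa_x=\zeta.$$
Thus $\mathcal E_q$ has conditional probability at least $1-2\zeta$. Partitioning by the first deficient step yields
$$\Pr(\text{some step is deficient})\le\Pr(\mathcal E_q)+2\zeta.\tag{4}$$

By (3), (4) and Lemma 5, the expected failure rate of the sample is at most $\delta+(5m+12)\zeta$. The sample has more than $2mR(k+1)/\zeta$ records with probability at most $\zeta$. The failure rate plus the indicator of this last event therefore has mean at most $\delta+18m\zeta=\delta+\eta<1$.

Hence some outcome has failure rate at most $\delta+\eta$ and at most
$$2mR(k+1)/\zeta=O\big((\sigma+1)\epsilon^{-2}r^{6m+1}\big)$$
records. Since $r=O(\epsilon^{-1}\log^mn)$, increasing $C$ if necessary completes the proof. ∎

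### B.4 Proof of Theorem 2

For the lower bounds, fix $D$ of size at most $n$ and a table $T=T_j$. Put $\kappa=\kappa_j(D,\delta)$. We reweight only $T$. Under positive weights $W$, say that $x$ *leads* $q$ if $a_x(q)>0$ and
$$a_x(q)W_x\ge\Lambda\sum_{y\in T\setminus\{x\}}a_y(q)W_y.$$
A query has at most one leader.

**Lemma 6.** *Let $0<\alpha\le1$. Let $W$ be random positive integer weights on $T$, always of total at most $N$, where $N\ge n$. Suppose that $\Pr(x\text{ leads }q)\ge\alpha(a_x(q)-1/n)$ for all $x$ and $q$. Then*
$$\Sigma_\mu(\Lambda N,Q,\alpha\delta/8)\ge(\alpha\kappa-2)/8.$$

*Proof.* Put $k=\lceil\alpha(\kappa-1)\rceil-1\ge\alpha\kappa-2$. We may assume $k\ge1$. Let $p_x$ be the measure of the queries led by $x$. Let $S$ contain the $k$ records with the largest $p_x$, with ties broken in a fixed order.

The vector $s_x=\Pr(x\in S)/\alpha+1/n$ has sum at most $k/\alpha+1<\kappa$, so it is infeasible in Definition 2. Moreover,
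$$\Pr(x\text{ leads }q,\ x\notin S)\ge\alpha\,(a_x(q)-s_x)_+.$$
Summing over $x$ and averaging over $q$ gives $\mathbb E\sum_{x\notin S}p_x>\alpha\delta$. Fix $W$ with $\sum_{x\notin S}p_x>\alpha\delta$.

Put $\bar p_x=\min\{p_x,\alpha\delta/k\}$ and $P=\sum_x\bar p_x$. Then $P\ge\alpha\delta$: either all $k$ records in $S$ reach the cap, or no record outside $S$ is truncated.

Multiply each $W_x$ by $\Lambda^{\xi_x}$, for independent uniform bits $\xi_x$. If $x$ leads $q$ under $W$, an accurate estimate on the new database lies in $I_{\xi_x}(c_D(q)a_x(q)W_x)$.

Fix $\theta$. For each $x$, at most one value of $\xi_x$ puts $\hat f(q;\theta)$ in the required interval on more than half the measure led by $x$. Call this value $g_x$, choosing it arbitrarily if there is none. The failure rate of $\theta$ is at least $\frac12\sum_{x:\xi_x\ne g_x}\bar p_x$.

For that rate to be at most $\alpha\delta/8$, the sum must be at most $P/4$, whereas its mean is $P/2$. Since $\sum_x\bar p_x^2\le P\alpha\delta/k$, McDiarmid's inequality bounds this probability by $\exp(-Pk/(8\alpha\delta))\le e^{-k/8}$. Every $\xi$ must be served by some $\theta$. Thus $2^\sigma e^{-k/8}\ge1$, and $\sigma\ge k/8$. ∎

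To construct $W$, take an integer $L\ge8$ and a uniformly random injection $\pi:T\to[Ln]$. Put
$$W_x=\big\lceil(Ln/\pi_x)^{1+\gamma}\big\rceil\le2(Ln/\pi_x)^{1+\gamma},$$
with $\gamma=0$ for part (i). Fix $q$ and $x$, and write $a_x=a_x(q)$. Then
$$\Pr(\pi_x\le a_xn)\ge(a_x-1/n)/L.$$
Given $\pi_x$, each other $\pi_y$ takes any particular value with probability at most $2/(Ln)$. In both parts we show that, given any value $\pi_x\le a_xn$, the record $x$ leads $q$ with probability at least $1/2$. Lemma 6 then applies with $\alpha=1/(2L)$, and we take the supremum over $D$ and $j$.

*Proof of Part (i).* Choose $L=O_Q(\log n)$ with $L\ge8\Lambda(1+\ln(Ln))$. The condition $\pi_x\le a_xn$ gives $a_xW_x\ge L$. Each other weight has conditional mean at most $4(1+\ln(Ln))$, and the shares sum to at most 1. By Markov's inequality, $\sum_{y\ne x}a_yW_y\le L/\Lambda$ with probability at least $1/2$. The total weight is at most $2Ln(1+\ln(Ln))=O_Q(n\log^2n)$. ∎

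*Proof of Part (ii).* Take $L=\lceil256\Lambda/\gamma\rceil$. The query matches $c$ records, each of share $1/c$. The condition $\pi_x\le n/c$ gives $W_x\ge Lc^{1+\gamma}$.

Put $\ell_0=Ln/(8c)\ge1$. The probability that another matching record has $\pi_y\le\ell_0$ is at most $1/4$. The other matching records with $\pi_y>\ell_0$ have expected total weight at most
$$4c(Ln)^\gamma\sum_{\ell>\ell_0}\ell^{-1-\gamma}\le\frac{8c(8c)^\gamma}{\gamma}\le\frac{64c^{1+\gamma}}\gamma.$$
So with probability at least $1/2$, all the other matching records together weigh at most $256c^{1+\gamma}/\gamma\le W_x/\Lambda$. The total weight is at most $2(Ln)^{1+\gamma}(1+1/\gamma)$. ∎

*Proof of Part (iii).* Put $\delta'=\epsilon\delta/(256m^2)$, $K=\kappa_\mu(4n,\delta')+1$ and $R=20\tau^{-2}\ln(16m/\delta)$. We process the tables in order, keeping the size of the current database at most $4n$.

At step $j$, take an optimal vector in Definition 2 for table $T_j$ of the *current* database, with parameter $\delta'$. Add $1/n$ to each entry to obtain $s$, so that $\sum s_x\le K$. Apply Lemma 1 with $\lambda=2$; the resulting weights are at most $n$. We have
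$$\sum_{x:\,a_x>2s_x}a_x\le2\sum_x(a_x-s_x)_+.$$
Hence the queries whose answer changes by more than a $\tau$ fraction have expected measure at most
$$8\delta'/\tau+\delta/(8m)=\delta/(4m).$$

The expected number of records kept is at most $2RK$, and their expected total weight is at most $n$. By Markov's inequality, some outcome has all three quantities at most four times these bounds. Fix that outcome and continue.

After $m$ steps, at most $8mRK$ records remain. Outside a set of queries of measure at most $\delta$, every step changed the answer by a factor in $[1-\tau,1+\tau]$. ∎

### B.5 Proof of Theorem 3

Let $w_x$ be the multiplicity of the value $x\in[n]$. Put $F_1=\sum w_x$ and $F_2=\sum w_x^2$. The empty table is answered exactly, so assume $F_1>0$.

*Proof of Part (i).* A query counts the ordered pairs of records whose values are equal or form a pair in a set $G$. With probability $1/2$, we take $G=\emptyset$. Otherwise, $G$ contains each ordered pair of distinct values independently with probability $9/n$.

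In the second case, the answer has mean $F_2+9(F_1^2-F_2)/n\ge F_2$ and variance at most $9F_2^2/n$. The model stores $F_1$ and $F_2$. It returns $F_2$ when $G$ is empty, and the mean otherwise. By Chebyshev's inequality, it is $(2,36/n)$-accurate.

On the table containing each value once, the answer is $n$ in the first case. In the second case it exceeds $4n$ with probability $1-o(1)$. A sample of at most $n^{1/4}$ records contains no pair of $G$ with probability at least $1-9/\sqrt n$. It then returns the same number as for $G=\emptyset$, even if it uses different weights for the two copies of the table. No number is within a factor 2 of both $n$ and a value greater than $4n$. The failure rate is therefore at least $1/2-o(1)$. ∎

*Proof of Part (ii).* Put $J=\lfloor\frac12\log n\rfloor$ and $p_j=2^j/n$. Draw $j$ uniformly from $[J]$. With probability $1/2$, take $A=\emptyset$. Otherwise, include each value in $A$ independently with probability $p_j$. A record contributes $1+9/p_j$ if its value is in $A$, and 1 otherwise.

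Put $y_{x,j}=w_x/(p_jF_1)$. The model stores $F_1$ and the $J$ integers $L_j=\sum_{x:\,y_{x,j}\le1}w_x$. It returns $F_1$ when $A$ is empty, and $F_1+9L_j$ otherwise.

For a randomly drawn $A$, the probability of including a value with $y_{x,j}>1$ is at most $\sum_{x:\,y_{x,j}>1}(w_x/F_1)/y_{x,j}$. The extra contribution of the remaining values has mean $9L_j$ and variance at most $81F_1^2\sum_{x:\,y_{x,j}\le1}(w_x/F_1)y_{x,j}$. Apply Chebyshev's inequality with deviation $F_1/2$. The failure probability at level $j$ is at most
$$324\sum_{x:\,w_x>0}\frac{w_x}{F_1}\min\{y_{x,j},1/y_{x,j}\}.$$
For each $x$, the minima sum to at most 4 over $j$. The overall failure rate is thus $O(1/J)$.

On the table containing each value once, the answer is $n+9n|A|/2^j$. For a randomly drawn $A$, this exceeds $4n$ except with probability $O(2^{-j})$, which averages to $o(1)$ over $j$. The set $A$ misses a sample of at most $n^{1/4}$ records with probability at least $1-n^{-1/4}$. As in part (i), the sample has failure rate at least $1/2-o(1)$. ∎

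## C Proof of Technical Lemmas

*Proof of Lemma 1.* Since $\max\{1,\lfloor z\rfloor\}\ge z/2$, we have $1/\omega_x\le2Rs_x$. This gives the bound on the number of records.

Split $\sum_xa_x(W_x-1)$ according to whether $a_x>\lambda s_x$. Since $\mathbb E|W_x-1|\le2$, the first part exceeds $\tau/2$ in absolute value with probability at most $(4/\tau)\sum_{a_x>\lambda s_x}a_x$.

In the second part, terms with $\omega_x=1$ vanish. The others satisfy $0\le a_xW_x\le\lambda/R$, and their total variance is at most $\sum a_x^2\omega_x\le\lambda/R$. Bernstein's inequality bounds the probability of a deviation greater than $\tau/2$ by $2\exp(-\tau^2R/(10\lambda))$. ∎

*Proof of Lemma 3.* Fix $j\in J_q$ and condition on the variables outside $T_j$. Grouping tuples by their record in $T_j$ writes $c_v(q)$ as a positive multiple of
$$\sum_x(G_x/\alpha_x)^{-\beta},$$
where $x$ ranges over the records of $T_j$ that occur in $\Phi_q$, and the $\alpha_x>0$ sum to 1.

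Take a unit-rate Poisson process $\Gamma_1<\Gamma_2<\cdots$, and mark each arrival independently with $x$ with probability $\alpha_x$. The first arrival times of the marks have the joint law of the $G_x/\alpha_x$. The fraction of $c_v(q)$ outside the largest group is therefore at most $\sum_{\ell\ge2}(\Gamma_1/\Gamma_\ell)^\beta$. This has expectation
$$\mathbb E\int_{\Gamma_1}^\infty(\Gamma_1/s)^\beta\,ds=\frac{\mathbb E\,\Gamma_1}{\beta-1}=\frac1{\beta-1}.$$

At most one tuple belongs to the largest group of every table in $J_q$. Summing the bound over these tables proves the lemma. ∎

*Proof of Lemma 4.* We use induction on the number of tables. With no tables, $\Phi$ contains only the empty tuple, and both sides equal 1.

Otherwise, put $\Omega=\sum_{t\in\Phi}w(t)$. For each record $x$ of the first table that occurs in $\Phi$, put $\Omega_x=\sum_{t\ni x}w(t)/w_x$, so that $\sum_xw_x\Omega_x=\Omega$. Let $x^*$ minimize $V_x/(w_x\Omega_x)$, and call the minimum $Z$. Then
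$$\Pr(Z>z)=\prod_x(1-zw_x\Omega_x)_+\le e^{-z\Omega},$$
so $\mathbb EZ\le1/\Omega$.

Condition on the variables of the first table, and apply the induction hypothesis to the completions of $x^*$. The conditional expectation of the minimum in the lemma is at most $(V_{x^*}/w_{x^*})/\Omega_{x^*}=Z$. Taking expectations completes the proof. ∎
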